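# No gadget reduces Mader's edge-disjoint paths problem to matching, or to fewer terminals

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study gadgets that have one port for each terminal edge of a graph, and that accept exactly the sets of terminal edges used by collections of edge-disjoint $T$-paths. We show that for three terminals there is in general no such gadget made of matching constraints, or of even delta-matroids of any fixed size. For every $k\ge2$, gadgets made of instances with $k$ terminals cannot simulate all instances with $k+1$ terminals. Finally, gadgets made of edge-disjoint instances with any number of terminals cannot simulate all instances of Mader's vertex-disjoint problem with four classes of terminals. No bound on the number of parts of a gadget is assumed.

Keywords: disjoint paths, matching gadget, delta-matroid, valuation

## 1 Introduction

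Consider a graph $G=(V,E)$, possibly with parallel edges, in which a stable set $T$ of *terminals* is given. A *$T$-path* joins two distinct terminals and has no other vertex in $T$. Write $S$ for the set of edges meeting $T$. We call $X\subseteq S$ *feasible* if it is the set of end edges of a collection of edge-disjoint $T$-paths. The set $S$ with its feasible subsets is the *edge system* of $(G,T)$.

Similarly, let $S$ be a set of coloured vertices in a graph. A *Mader path* joins two vertices of $S$ of different colours and has no other vertex in $S$. In the corresponding *vertex system*, $X\subseteq S$ is feasible if it is the set of ends of a collection of vertex-disjoint Mader paths. An edge system with $k$ terminals is also a vertex system with at most $k$ colours (see Section 2). Mader [9, 10] gave min-max formulas for the largest size of a feasible set in both kinds of system.

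Keijsper, Pendavingh and Stougie [6] expressed the edge-disjoint problem as a linear program. It has flow variables for each pair of terminals, and odd-set constraints that are separated just as for $b$-matchings. The combinatorial algorithm of Iwata and Yokoi [4] likewise uses blossoms. Yet the reduction quoted in [6], due to Lovász [8], leads to linear matroid matching. So one may ask whether a gadget could turn the problem into ordinary matching, or at least lower the number of terminals.

We use the usual notion of a gadget, cf. [5]. A *twist* of a set system on $S$ replaces each feasible set $X$ by $X\triangle Z$, for a fixed $Z\subseteq S$. A *gadget* made of systems from a class $\mathcal C$ consists of a finite set $W$ of *wires* and finitely many *constraints*. Each constraint is a twist of a member of $\mathcal C$ whose ground set is a subset of $W$, and each wire belongs to one or two constraints. The wires that belong to only one are the *ports*. A *solution* is a set of wires that meets the ground set of every constraint in a feasible set. The gadget *realizes* the system on the ports whose feasible sets are the port sets of solutions. In a *matching gadget*, each constraint requires, up to a twist, that exactly one of its wires is chosen.

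Edge systems with two terminals are realized by matching gadgets. By Gallai's construction [3], so are vertex systems in which all colours are different. Pap [11] proved that the largest feasible sets of any vertex system are the bases of a gammoid, so they too are described by a matching gadget. The family of all feasible sets is an even delta-matroid (Sadli and Sebő [12]), and it is linear (Wahlström [16]). Kazda, Kolmogorov and Rolínek [5] found an even delta-matroid on six elements that has no matching gadget.

We prove three results. The first excludes matching gadgets, and also every extension of them by finitely many further even delta-matroids.

**Theorem 1.1** *For every $n\ge1$ there is an edge system with three terminals and $2n+4$ terminal edges such that every gadget of even delta-matroids realizing it has a constraint with at least $n$ wires.*

The bound is best possible up to a factor of about two, as the system itself can serve as the only constraint.

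**Theorem 1.2** *For every $k\ge2$ there is an edge system with $k+1$ terminals that is not realized by any gadget of vertex systems with at most $k$ colours each.*

**Theorem 1.3** *There is a vertex system with four colours that is not realized by any gadget of edge systems.*

Let $\mathcal E_k$ be the class of systems realized by gadgets of edge systems with at most $k$ terminals, and let $\mathcal V$ be the class realized by gadgets of vertex systems. Then
$$\mathcal E_2\subsetneq\mathcal E_3\subsetneq\mathcal E_4\subsetneq\cdots\qquad\text{and}\qquad \bigcup_k\mathcal E_k\subsetneq\mathcal V .$$
These results concern gadgets as defined above, and not arbitrary polynomial-time reductions. We do not know whether three colours suffice in Theorem 1.3.

In the proofs we give generic weights to a hypothetical gadget, and select for each feasible set its cheapest solution. The infeasible sets force linear equations between these solutions. The idea that exchange relations with only two terms restrict valuations is that of Dress and Wenzel [2], who used it in their study of rigid matroids. We combine it with the fact that solutions are $0,1$ vectors.

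## 2 Cheapest solutions

We abbreviate $\{a,b,c\}$ to $abc$, and $X\cup\{a\}$ to $X+a$. A function $\omega:2^S\to\mathbb R\cup\{\infty\}$ is a *valuation* [1] if, whenever $\omega(X)$ and $\omega(Y)$ are finite and $i\in X\triangle Y$, there is a $j\in X\triangle Y$ with $j\neq i$ and
$$\omega(X)+\omega(Y)\ \ge\ \omega(X\triangle ij)+\omega(Y\triangle ij). \tag{1}$$
A nonempty set system is an *even delta-matroid* if the function that is $0$ on its feasible sets and $\infty$ elsewhere is a valuation. By Wenzel [17], this agrees with the usual definition.

Let $f$ assign a vector in $\{0,1\}^N$ to each feasible set of a system on $S$. We call $f$ *additive* if
$$f(Z\triangle pq)+f(Z\triangle p'q')=f(Z\triangle pq')+f(Z\triangle p'q) \tag{2}$$
for all $Z\subseteq S$ and distinct $p,p',q,q'\in S$ such that

- the four sets in (2) are feasible,
- at least one of $Z$ and $Z\triangle pp'qq'$ is infeasible, and
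- at least one of $Z\triangle pp'$ and $Z\triangle qq'$ is infeasible.

Throughout, the $i$-th coordinate has weight $w_i=3^i$.

**Lemma 2.1** *Put $\omega(X)=w\cdot f(X)$ for feasible $X$, and $\omega(X)=\infty$ otherwise. If $\omega$ is a valuation, then $f$ is additive.*

*Proof.* Apply (1) with $X=Z\triangle pq$, $Y=Z\triangle p'q'$ and $i=q$. The infeasibility conditions exclude $j=p$ and $j=p'$. Hence $j=q'$, and the left side of (2) weighs at least as much as the right side. By symmetry the weights are equal. Both sides have entries in $\{0,1,2\}$, so they are equal by the uniqueness of ternary expansions. $\square$

**Lemma 2.2** *Let a system be realized by a gadget of even delta-matroids. For feasible $X$, let $f(X)$ be the incidence vector of the solution of least weight with port set $X$. Then $f$ is additive.*

*Proof.* Take disjoint copies of the ground sets of the constraints. On their union, consider the function that is $0$ on the sets satisfying all constraints and $\infty$ elsewhere. It is a valuation, and it remains one if we charge the weight of each wire to one of its copies.

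Kobayashi, Murota and Tanaka [7] proved that M-convex functions on constant-parity jump systems are closed under aggregation of coordinates. Valuations are the functions of this kind whose domain consists of $0,1$ vectors. Aggregating two coordinates $a,b$ and fixing their sum to $1$ gives the following special case: if $\omega$ is a valuation, then so is
$$X\mapsto\min\{\omega(X+a),\,\omega(X+b)\},$$
defined on the sets avoiding $a$ and $b$. By first twisting at $b$, the same holds for $X\mapsto\min\{\omega(X),\omega(X+a+b)\}$.

Apply the last operation to the two copies of each wire that is not a port. The result is the function $\omega$ of Lemma 2.1. $\square$

Next we consider gadgets of vertex systems, where the edges inside the constraints will be weighted as well.

First, *every edge system with $k$ terminals is a vertex system with at most $k$ colours in a graph of maximum degree at most three.* Indeed, give each terminal edge an end vertex of its own, coloured by its terminal. Replace each nonterminal vertex of degree $d\ge4$ by $d$ disjoint paths with $d-1$ vertices each. Attach one of the old edges to the first vertex of each path, and join every two of the paths by one edge, so that these new edges form a matching. Any pairing of some of the old edges can now be routed vertex-disjointly. Conversely, vertex-disjoint Mader paths contract to edge-disjoint trails, and these shorten to $T$-paths with the same end edges.

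Second, a gadget of vertex systems can be drawn as one graph $H$. Start with the disjoint union of the graphs of its constraints, and add edges called *links* as follows.

- For a wire in two constraints that is twisted in both or in neither, link its two copies.
- For a wire in two constraints that is twisted in exactly one, link both copies to a new vertex.
- Identify an untwisted port with its copy. Identify a twisted port with a new vertex linked to its copy.

Let $Q$ consist of all copies of wires and all new vertices, and put $U=V(H)\setminus Q$. Thus $Q$ contains the set $S$ of ports. A *cover* of $X\subseteq S$ is a vertex-disjoint collection of links and Mader paths of the constraints whose set of ends is $(Q\setminus S)\cup X$. By construction, $X$ is feasible if and only if it has a cover. If the constraints are edge systems, we may assume that all vertices of $U$ have degree at most three.

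For $k\geq3$, put $\theta_2=0$ and $\theta_3=1$, and let $\theta_4,\dots,\theta_k$ be indeterminates. Let $K=\mathbb Q(\theta_4,\dots,\theta_k)$, and let $\Gamma_k$ be the multiplicative group generated by $-1$ and the differences $\theta_i-\theta_j$ with $i\ne j$. If a nonzero element of $K(t)$ has Laurent expansion $\gamma t^h+\cdots$ at $t=0$, with $\gamma\neq0$, we call $h$ its *order* and $\gamma$ its *lowest coefficient*.

The next lemma is a weighted form of the known linear representation of Mader paths, cf. Schrijver [13, Chapter 73], Wahlström [16] and Yamaguchi [19]. We include a proof because we need the coefficients.

**Lemma 2.3** *Let a system on $S$ in which $\emptyset$ is feasible be realized by a gadget of vertex systems with at most $k$ colours each, where $k\ge3$. For feasible $X$, let $f(X)\in\{0,1\}^{E(H)}$ be the incidence vector of the cover of $X$ of least weight. Then $f$ is additive. Moreover, there is a skew-symmetric $S\times S$ matrix $A$ over $K(t)$ such that*

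*(i) $\operatorname{Pf}A[X]\ne0$ if and only if $X$ is feasible;*

*(ii) for feasible $X$, the order of $\operatorname{Pf}A[X]$ is $w\cdot(f(X)-f(\emptyset))$, and its lowest coefficient lies in $\Gamma_k$.*

*Proof.* Give colour $1$ the vector $(0,1)$, and colour $i\ge2$ the vector $(1,\theta_i)$. For a coloured vertex $q$, let $\pi_q$ be the vector of its colour. Take the exterior algebra with generators $\xi_u,\xi'_u$ for $u\in U$ and $\eta_q$ for $q\in Q$. For coloured $q$, put $(\xi_q,\xi'_q)=\eta_q\pi_q$. Let $\Omega$ be the sum of the following terms:

- a *loop* $\xi_u\xi'_u$ for each $u\in U$;
- two *arcs* $t^{w_e}\xi_u\xi'_v$ and $t^{w_e}\xi_v\xi'_u$ for each edge $e=uv$ that is not a link;
- a term $t^{w_e}\eta_p\eta_q$ for each link $e=pq$.

Let $M$ be the skew-symmetric matrix of the 2-form $\Omega$. Let $I_X$ consist of all generators except the $\eta_q$ with $q\in S\setminus X$. Up to sign, $\operatorname{Pf}M[I_X]$ is the coefficient in $\exp\Omega$ of the product of the generators in $I_X$.

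A set of terms contributing to this coefficient enters and leaves each vertex of $U$ once. It meets each vertex of $(Q\setminus S)\cup X$ once, and avoids $S\setminus X$. So it consists of links, directed paths with ends in $Q$, and directed circuits (possibly loops) covering the rest of $U$. The two orientations of a path $P$ with ends $p,q$ together contribute the factor
$$\det(\pi_p,\pi_q)\;t^{w(P)}\,\eta_p\eta_q\prod_{u\in U\cap V(P)}\xi'_u\xi_u .$$
The determinant is zero if $p$ and $q$ have the same colour, and lies in $\Gamma_k$ otherwise. Hence only covers of $X$, supplemented by directed circuits, remain.

If $X$ is infeasible, the Pfaffian is therefore zero. If $X$ is feasible, then, as all weights are positive, the least power of $t$ arises only from the cheapest cover supplemented by loops. Its coefficient lies in $\Gamma_k$.

In particular, $M[I_\emptyset]$ is nonsingular. Its Schur complement $A$ in $M$ satisfies
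$$\operatorname{Pf}A[X]=\pm\operatorname{Pf}M[I_X]/\operatorname{Pf}M[I_\emptyset],$$
which proves (i) and (ii). Finally, for $X,Y$ of even size and $i\in X\triangle Y$ we have the standard identity (cf. [18])
$$\operatorname{Pf}A[X]\operatorname{Pf}A[Y]=\sum_{j\in X\triangle Y,\ j\ne i}\pm\operatorname{Pf}A[X\triangle ij]\operatorname{Pf}A[Y\triangle ij].$$
Taking orders gives (1), so Lemma 2.1 applies. $\square$

## 3 Terminal edges along a path

Given a word over an alphabet $T$, take a path with one vertex for each position of the word, and join each vertex to the terminal named at its position. We call the edge system of this graph the *system of the word*. Its elements are ordered from left to right and coloured by their terminals. We write $x\sim y$ if $x$ and $y$ have the same colour.

Edge-disjoint $T$-paths use disjoint intervals of the path. Hence the feasible sets are exactly the sets
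$$\{x_1<x_2<\dots<x_{2h}\}\quad\text{with}\quad x_{2i-1}\not\sim x_{2i}\quad(i=1,\dots,h).$$

In this section $f$ is any additive map on the system of a word. We use the following observation:
$$\text{if } g,\ g+\alpha,\ g+\beta,\ g+\alpha+\beta\in\{0,1\}^N, \text{ then $\alpha$ and $\beta$ have disjoint supports.} \tag{3}$$
Indeed, in a common nonzero coordinate $\alpha$ and $\beta$ would have the same sign, and $g+\alpha+\beta$ would have entry $2$ or $-1$.

Fix two elements $r,s$. For a set $Y$ to the left of both, with $Y+r$ and $Y+s$ feasible, define
$$\partial(Y)=f(Y+r)-f(Y+s).$$

**Lemma 3.1** *Let $c<d$ lie to the left of $r$ and $s$, with $c\sim d$, $d\not\sim r$ and $d\not\sim s$. Then $\partial(c)=\partial(d)$. If moreover $a<b<c$ and $a\not\sim b$, then*
$$\partial(abc)=\partial(abd)=\partial(d).$$

*Proof.* Let $Z$ be an infeasible set of even size to the left of $r$ and $s$. Then $Z+r+s$ is infeasible too. So (2), with $q=r$ and $q'=s$, shows that $\partial(Z\triangle p)=\partial(Z\triangle p')$ whenever both sides are defined.

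Taking $Z=cd$ gives $\partial(c)=\partial(d)$, and taking $Z=abcd$ gives $\partial(abc)=\partial(abd)$. If $a\sim d$, then $Z=ad$ gives $\partial(abd)=\partial(d)$. If $a\not\sim d$, then $Z=abcd$ gives $\partial(abd)=\partial(acd)$, and $Z=cd$ gives $\partial(acd)=\partial(d)$. $\square$

The mirror image of Lemma 3.1 holds by symmetry.

**Lemma 3.2** *Let $a,b,c,d$ have four different colours, with $a,b$ to the left of $c,d$. Suppose that to the right of these there are three intervals $B_1<B_2<B_3$, each containing all four colours. Then*
$$f(ac)+f(bd)=f(ad)+f(bc).$$

*Proof.* Choose $a',b'\in B_2$ and $c',d'\in B_3$ with the colours of $a,b,c,d$, respectively. Put
$$\partial(Y)=f(Y+c')-f(Y+d'),\qquad \partial^*(Y)=f(Y+a)-f(Y+b).$$
We must show that $\chi=\partial^*(c)-\partial^*(d)$ is zero. By Lemma 3.1 and its mirror image,
$$\chi=\partial^*(c')-\partial^*(d')=\partial(a)-\partial(b)=\partial(a')-\partial(b').$$
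Suppose that $\chi$ is nonzero in a coordinate $e$. Then there are $x\in\{c,d\}$ and $y\in\{a',b'\}$ such that $\partial^*(x)$ and $\partial(y)$ are both nonzero in $e$.

For $u\in\{a,b\}$ and $v\in\{c',d'\}$, the set $uxyv$ is feasible. The interval $B_1$ lies between $x$ and $y$ and contains the colours of both. So Lemma 3.1 and its mirror image give $\partial(uxy)=\partial(y)$ and $\partial^*(xyv)=\partial^*(x)$. The four vectors $f(uxyv)$ therefore have the form
$$g,\quad g+\partial(y),\quad g+\partial^*(x),\quad g+\partial(y)+\partial^*(x).$$
This contradicts (3). $\square$

## 4 Nonexistence of gadgets

*Proof of Theorem 1.1.* Take the system of the word $1\,(23)^n\,321$, and name its elements
$$a,\ b_1,c_1,\ \dots,\ b_n,c_n,\ d,\ r,\ s .$$
Suppose that it is realized by a gadget of even delta-matroids in which each constraint has fewer than $n$ wires. Let $f$ be as in Lemma 2.2, and put
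$$\gamma_i=f(ab_ic_ir)-f(ar).$$

For $i<j$, apply (2) with $Z=ab_ib_jr$ and $(p,p',q,q')=(b_i,c_i,b_j,c_j)$. This is allowed because $Z$ and $Z\triangle pp'$ spell $1222$ and $1322$, and so are infeasible. We obtain
$$f(ab_ic_ib_jc_jr)=f(ar)+\gamma_i+\gamma_j .$$
By (3), the vectors $\gamma_1,\dots,\gamma_n$ have pairwise disjoint supports.

Put $g=f(ar)-\partial(d)$, where $\partial$ is taken with respect to $r,s$. Lemma 3.1 gives $\partial(ab_ic_i)=\partial(d)$, and hence
$$f(ab_ic_is)=g+\gamma_i\qquad(i=1,\dots,n).$$
Each constraint has fewer than $n$ wires, so it misses the support of some $\gamma_i$. On its wires, $g$ then agrees with the solution $f(ab_ic_is)$. It follows that $g$ is a $0,1$ vector satisfying every constraint. Its port set is $as$, which is infeasible because $a\sim s$. This is a contradiction. $\square$

The constraint "exactly one of $x_1,\dots,x_h$" is an even delta-matroid. For $h\ge4$ it can be replaced by the constraints of the same kind on $\{x_1,x_2,y\}$, $\{y,z\}$ and $\{z,x_3,\dots,x_h\}$, where $y,z$ are new wires. Thus matching gadgets need only constraints with at most three wires, and the system above with $n=4$ has no matching gadget.

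For the second theorem we use a result of Semple [14, 15]. In his terminology, it says that the line with $k+1$ points is not a $(k-3)$-regular matroid.

**Theorem 4.1 (Semple)** *Let $k\ge3$. If all nonzero entries and all $2\times2$ minors of a $2\times m$ matrix over $K$ lie in $\Gamma_k$, then $m\le k$.*

When $k-1$ is a prime power, this follows at once by mapping $\theta_2,\dots,\theta_k$ onto the field with $k-1$ elements.

*Proof of Theorem 1.2.* First let $k=2$, and consider the graph $H$ of a gadget of vertex systems with two colours. Replace each $u\in U$ by adjacent vertices $u^1,u^2$, and rename each vertex $q$ of colour $i$ as $q^i$. Keep the links, and replace every other edge $uv$ by those of $u^1v^2$ and $v^1u^2$ whose ends exist. After deleting $S\setminus X$, the perfect matchings of this graph correspond to covers of $X$ supplemented by directed circuits. So the gadget is equivalent to a matching gadget, and the example above applies.

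Now let $k\ge3$ and $m=k+1$. Take the system of the word
$$(12\cdots m)\ 1\,1\ (12\cdots m)^4 .$$
Let $L=\{l_1,\dots,l_m\}$ be its first $m$ elements, $x,x'$ the next two, and $R=\{r_1,\dots,r_m\}$ the next $m$. Suppose that the system is realized with at most $k$ colours, and let $f$ and $A$ be as in Lemma 2.3.

We first show that $A[L,R]$ has rank at most two. We have $A_{xx'}=0$, while $A[L,x]$ and $A[x,R]$ are nonzero vectors. For distinct $a,b\in L$ and distinct $y,z\in R$, the sets $abxx'$ and $xx'yz$ are infeasible. The vanishing of their Pfaffians means that
$$A[L,x']=\lambda A[L,x],\qquad A[x',R]=\mu A[x,R]$$
for some scalars $\lambda,\mu$. Fix $a=l_2$ and $y=r_2$. Then $axx'y$ is feasible, and its Pfaffian is $(\mu-\lambda)A_{ax}A_{xy}$. Hence $\mu\neq\lambda$.

Let $b\in L\setminus\{a\}$ and $z\in R\setminus\{y\}$, and consider $A[abxx'yz]$. Subtract $\lambda$ times row and column $x$ from row and column $x'$. Then subtract $1/(\mu-\lambda)$ times the new row and column $x'$ from row and column $x$. The Pfaffian is unchanged. Now $x$ has nonzero entries only towards $a,b$, and $x'$ only towards $y,z$. Therefore
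$$\operatorname{Pf}A[abxx'yz]=\pm(\mu-\lambda)\det\begin{pmatrix}A_{ax}&A_{ay}&A_{az}\\A_{bx}&A_{by}&A_{bz}\\0&A_{xy}&A_{xz}\end{pmatrix}.$$
The set $abxx'yz$ is infeasible, so the determinant is zero. Thus in $A[L+x,R+x]$ the submatrix with rows $a,x$ and columns $x,y$ is nonsingular, and every $3\times3$ submatrix containing it is singular. So $A[L+x,R+x]$ has rank two.

We may now write $A_{l_ir_j}=\det(u_i,v_j)$ with $u_i,v_j\in K(t)^2$. This entry vanishes exactly when $i=j$. Hence each $v_j$ is a nonzero multiple of $u_j$, and $u_1,\dots,u_m$ are pairwise independent. For distinct $i,i',j,j'$, their cross-ratio is
$$\frac{\det(u_i,u_j)\det(u_{i'},u_{j'})}{\det(u_i,u_{j'})\det(u_{i'},u_j)}=\frac{A_{l_ir_j}A_{l_{i'}r_{j'}}}{A_{l_ir_{j'}}A_{l_{i'}r_j}} .$$
By Lemmas 2.3(ii) and 3.2, it has order zero and lowest coefficient in $\Gamma_k$.

Cross-ratios are unaffected by a change of basis and by scaling the vectors. So we may assume that $u_1=(0,1)$ and $u_i=(1,z_i)$ for $i\ge2$, with $z_2=0$ and $z_3=1$. For distinct $i,j,h\ge2$, the quotient $(z_i-z_j)/(z_i-z_h)$ is a cross-ratio. Starting from $z_3-z_2=1$, we see that every difference $z_i-z_j$ with $i\neq j$ has order zero and lowest coefficient in $\Gamma_k$. Putting $t=0$ in the matrix with columns $u_1,\dots,u_{k+1}$ now contradicts Theorem 4.1. $\square$

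*Proof of Theorem 1.3.* Take a path $v_0v_1\cdots v_{16}$. Attach three leaves $a,b,c$ of colours $1,2,3$ to $v_0$. Attach one leaf to each other vertex, so that the colours of these leaves spell $(1234)^4$. Let $S$ be the set of leaves. If we omit any one of $a,b,c$, the vertex system becomes the system of a word that starts with the other two.

Suppose that a gadget of edge systems realizes this vertex system. Draw it as a graph $H$ in which the vertices of $U$ have degree at most three, and let $f$ be as in Lemma 2.3.

Let $c'$ and $d$ be the leaves at $v_3$ and $v_4$. They have colours $3$ and $4$. The restriction of $f$ to the sets avoiding $c$ is additive, so Lemma 3.2 gives
$$f(ac')+f(bd)=f(ad)+f(bc').$$
The sets $abcc'$ and $cc'$ are infeasible, so (2) with $Z=\emptyset$ gives
$$f(ac)+f(bc')=f(ac')+f(bc).$$
Adding, we get $f(ac)+f(bd)=f(ad)+f(bc)$. The same argument applies with the roles of $b$ and $c$ interchanged, using the leaf at $v_2$ in place of $c'$. Hence there is one vector $z$ with
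$$z=f(ad)+f(bc)=f(bd)+f(ac)=f(cd)+f(ab). \tag{4}$$

Let $D$ be the set of edges $e$ with $z_e=1$. It is the symmetric difference of the two covers in each of the three pairs in (4). Every vertex has degree $0$ or $2$ in $D$, except for $a,b,c,d$, which have degree $1$. So $D$ contains a path $P$ from $d$ to some $p\in\{a,b,c\}$.

Consider any of the three pairs of covers, and an inner vertex $v$ of $P$. If $v\in Q$, the two edges of $P$ at $v$ lie in different covers. If $v\in U$, they lie in different covers when $v$ has a third edge $e$ with $z_e=2$, and in the same cover otherwise. Thus $z$ alone determines whether the first and last edge of $P$ lie in the same cover. But $d$ and $p$ belong to the same cover in exactly one of the three pairs. This is a contradiction. $\square$

For matching alone there is a shorter argument, which also excludes weighted reductions. It uses the pairing property of matchings employed in [5]. Take the system of the word $12233112$. For $X\subseteq S$, let $\mu(X)$ be the maximum number of edge-disjoint $T$-paths with end edges in $X$. Then *there is no edge-weighted graph $H$ with $S\subseteq V(H)$ such that the maximum weight of a matching in $H-(S\setminus X)$ equals $\mu(X)$ plus a constant, for all $X\subseteq S$.*

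Suppose that $H$ exists, and charge a matching $1/2$ for each vertex of $S$ that it covers. We have $\mu(X)\le|X|/2$, with equality exactly for feasible $X$. So the feasible sets are precisely the sets $S\cap V(M)$ for matchings $M$ that are optimal after this charge.

Let $X_0$ consist of the first and last element of $S$, and take optimal matchings for $X_0$ and for $S$. Switching a component of their symmetric difference keeps both optimal. Since feasible sets have even size, the six elements of $S\setminus X_0$ are thereby partitioned into pairs $Y$ for which both $X_0\cup Y$ and $S\setminus Y$ are feasible. One of the three pairs avoids colour $3$. For this pair, either $X_0\cup Y$ spells $1222$ or $1112$, or $S\setminus Y$ spells $123312$. None of these is feasible, which proves the claim.
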